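# Lagrangian-SDP Relaxations of Polynomial Optimization Problems: Fixed Multipliers and the Trade-off between Multiplier and Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim, Kojima and Toh introduced a hierarchy of sparse Lagrangian-SDP relaxations for an equality constrained polynomial optimization problem (POP). Assuming the running intersection property and a sphere constraint on each block of variables, they proved convergence when both the multiplier $\lambda$ and the relaxation order $\omega$ tend to infinity. Under the same assumptions, we determine the limit in $\omega$ for every sufficiently large fixed $\lambda$, and we bound the error in terms of both parameters. If the squared radius of each sphere exceeds the size of its block, which can always be arranged, then one explicit finite multiplier suffices for convergence.

Two further results assume that the objective minus its optimal value is a sum of block polynomials, each nonnegative on the feasible set of its block. This always holds when there is one block. First, with radii as above, a fixed multiplier attains the accuracy of Lasserre's relaxations of the blocks, up to a constant factor in the order and an exponentially small term. Second, for arbitrary radii and $\lambda\ge\omega^K$, with $K$ depending on the POP, the error is $O\big(\log^2\omega/(\omega\min\{\omega,\log\lambda\})\big)$. A POP in four variables attains this bound throughout that range.

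**Keywords.** Polynomial optimization problem, Lagrangian-SDP relaxation, exact penalty, convergence rate, Positivstellensatz, sparsity.

**AMS Classification.** 90C22, 90C23, 90C26, 14P10.

## 1 Introduction

A Lagrangian-SDP relaxation moves all equality constraints of a polynomial optimization problem (POP) into the objective function with a single multiplier. The resulting semidefinite program (SDP) is simple enough for bisection and first-order methods. Arima, Kim, Kojima and Toh [1] combined this idea with the sparse form [10, 22] of Lasserre's hierarchy [9]. Their setting is the POP

$$\zeta^*=\min\{f^0(x)\mid x\in\mathbb R^n,\ f^i(x)=0\ (i\in I_k,\ k=1,\dots,m)\}.\tag{1}$$

The constraints indexed by $I_k$ involve only a block of $n_k$ variables, and $f^0$ is a sum of polynomials in the blocks. The blocks have the running intersection property (Condition (A)), and the constraints of the $k$th block include a sphere of squared radius $\rho_k$ (Condition (B)). The relaxation with order $\omega$ and multiplier $\lambda$ is

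$$\eta_\omega(\lambda)=\sup\Big\{y_0\ \Big|\ f^0-y_0+\lambda H_\omega\in\sum_{k=1}^m\Sigma^k_\omega\Big\}.\tag{2}$$

Here $H_\omega$ is a weighted sum of the squared constraints, and $\Sigma^k_\omega$ is the cone of sums of squares (SOS) of degree at most $2\omega$ in the $k$th block. The main convergence theorem of [1] says that the error $E(\omega,\lambda)=\zeta^*-\eta_\omega(\lambda)$ tends to zero when both parameters tend to infinity. It gives no rate.

Our first aim is to show that $\lambda$ need not tend to infinity. Under Conditions (A) and (B), and for $\lambda$ above an explicit constant, we prove the following.

- The limit of $\eta_\omega(\lambda)$ as $\omega\to\infty$ is the infimum of an explicit penalty function (Theorem 4.1).
- $E(\omega,\lambda)=O(\omega^{-\alpha}+\lambda^{-\alpha/(2-\alpha)})$, where $\alpha$ is the exponent in a Łojasiewicz inequality for the POP. If $\rho_k>n_k$ for all $k$, then $E(\omega,\bar\lambda)=O(\omega^{-\alpha})$ for an explicit fixed $\bar\lambda$ (Theorem 4.2).

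The requirement $\rho_k>n_k$ does not restrict the problems that can be treated. In [1] the spheres are introduced through slack variables, and any sufficiently large radii may be used.

Our second aim is to compare (2) with relaxations that impose the constraints exactly. Their rates are now well understood in the dense case $m=1$. Rates governed by a Łojasiewicz exponent were obtained in [6, 21], and Henrion and Safey El Din [7] settled the univariate case. Blomenhofer et al. [3], in an announcement accompanied by formal proofs, and Zhao and Gan [23] then found the worst-case rates in general. For equality constraints the rate is $\log^2\omega/\omega^2$. It improves to $\omega^{-4}$ under the linear independence constraint qualification (LICQ) [3]. For sparse problems, Korda, Magron and Ríos-Zertuche [8] proved rates whose exponents depend on the block sizes.

These rates correspond to $\lambda=\infty$. A finite $\lambda$ restricts the size of the polynomials that multiply the constraints, and the size bounds in [23] are exponential in the degree. We know of no earlier error bound for (2).

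For the comparison we assume that $f^0-\zeta^*$ is a sum of block polynomials, each nonnegative on the feasible set of its block (Condition (C)). This is automatic if $m=1$. Under Conditions (B) and (C), we prove the following.

- If $\rho_k>n_k$ for all $k$, a fixed multiplier attains, for each individual POP, the accuracy of Lasserre's relaxations of the blocks. The loss is a constant factor in the order and an exponentially small term (Theorem 4.3).
- For arbitrary radii there is a $K$, depending on the POP, such that $E(\omega,\lambda)=O(\Xi(\omega,\lambda))$ for $\lambda\ge\omega^K$ (Theorem 5.1), where
$$\Xi(\omega,\lambda)=\frac{\log^2\omega}{\omega\,\min\{\omega,\log\lambda\}}.\tag{3}$$
- A dense POP in four variables has $E(\omega,\lambda)\ge c\,\Xi(\omega,\lambda)$ for all large $\omega$ and all $\lambda\ge\omega$ (Theorem 5.2).

Thus a multiplier that grows like a high power of $\omega$ gives the worst-case rate $\log\omega/\omega$. This is the square root of the rate for exact constraints. At $\lambda=e^\omega$, formula (3) returns the known rate of [3, 23]; the contribution here is the dependence on $\lambda$.

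Section 2 recalls the hierarchy and some classical tools. Section 3 studies feasible solutions of the moment form of (2). Section 4 treats fixed multipliers, and Section 5 establishes the trade-off (3).

## 2 Preliminaries

### 2.1 The hierarchy of sparse Lagrangian-SDP relaxations

Let $\mathcal C_1,\dots,\mathcal C_m$ be nonempty sets with union $\{1,\dots,n\}$, and let $n_k=|\mathcal C_k|$. We write $\mathbb P^k$ for the real polynomials in $x_j$ $(j\in\mathcal C_k)$, and $\mathbb P^k_r$ for those of degree at most $r$. The cone $\Sigma^k_r$ consists of the sums of squares of elements of $\mathbb P^k_r$.

In (1), $f^0\in\sum_k\mathbb P^k$ and $0\ne f^i\in\mathbb P^k$ $(i\in I_k)$. The feasible region $S$ is always assumed to be nonempty. Put

$$u_k=\sum_{j\in\mathcal C_k}x_j^2,\qquad g_k=\sum_{i\in I_k}(f^i)^2,\qquad S_k=\{x\in\mathbb R^{\mathcal C_k}:g_k(x)=0\}.$$

We use four conditions. Condition (B) is in force throughout the paper.

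**Condition (A)** For each $k<m$ there is an $s>k$ with $\mathcal C_k\cap(\mathcal C_{k+1}\cup\dots\cup\mathcal C_m)\subset\mathcal C_s$.

**Condition (B)** For each $k$, one of the $f^i$ $(i\in I_k)$ is $\rho_k-u_k$, where $\rho_k>0$.

**Condition (B+)** Condition (B) holds and $\gamma:=\min_k(\rho_k-n_k)>0$.

**Condition (C)** $f^0-\zeta^*=\sum_k\phi_k$, where each $\phi_k\in\mathbb P^k$ is nonnegative on $S_k$.

Let $\theta^k_\tau$ be the sum of the squares of all monomials in $\mathbb P^k_\tau$. The penalty polynomial of [1] is

$$H_\omega=\sum_{k=1}^m\sum_{i\in I_k}\theta^k_{\omega-\deg f^i}\,(f^i)^2 .$$

Problem (2) is the SOS form of the relaxation given in Remark 4.1 of [1].

**Theorem 2.1** ([1, Theorems 4.1 and 4.2]). *Under Conditions (A) and (B), $\eta_\omega(\lambda)\to\zeta^*$ as $\omega\to\infty$ and $\lambda\to\infty$.*

Since $H_\omega$ and $H_{\omega+1}-H_\omega$ are sums of block SOS polynomials, $\eta_\omega(\lambda)$ is nondecreasing in $\omega$ and in $\lambda\ge0$.

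Let $\mathcal M_\omega$ be the set of linear functionals $L$ on $\sum_k\mathbb P^k_{2\omega}$ that satisfy $L(1)=1$ and are nonnegative on every $\Sigma^k_\omega$. Integration against the uniform probability measure $\nu$ on $[-1,1]^n$ is a strictly feasible point of $\mathcal M_\omega$. Hence conic duality gives

$$\eta_\omega(\lambda)=\inf\{L(f^0)+\lambda L(H_\omega)\mid L\in\mathcal M_\omega\}.$$

We call $L\in\mathcal M_\omega$ *admissible* if its objective value is at most $\zeta^*$, and we write $P=L(H_\omega)$. Evaluation at a minimizer of (1) is admissible, so

$$E(\omega,\lambda)=\sup\{\zeta^*-L(f^0)-\lambda P\mid L\text{ admissible}\}.\tag{4}$$

For $0\le\tau\le\omega-\max_{k}\max_{i\in I_k}\deg f^i$, the definition of $H_\omega$ yields

$$0\le\sum_kL(g_k)\le\sum_kL(\theta^k_\tau g_k)\le P.\tag{5}$$

### 2.2 Notation and symbols

The letters $A,C,c$ denote positive constants that may change from line to line. They depend on the POP and on fixed auxiliary choices, but never on $\omega$, $\lambda$ or $L$. "Large" means larger than such a constant. Put

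$$b=\big(2+\max_k\rho_k\big)^{1/2},\qquad R=2b\sqrt n,\qquad B=[-R,R]^n .$$

For $p=\sum_ap_ax^a$, let $\|p\|=\sum_a|p_a|b^{|a|}$. This norm is submultiplicative, and $|p|\le\|p\|$ on $[-b,b]^n\supset S$. We set

$$\lambda_0=1+3\|f^0\|.$$

The norms $\|\cdot\|$ of the orthonormal product Legendre polynomials grow at most exponentially with the degree. Expanding in this basis gives

$$\|q\|^2\le A^{1+\deg q}\int q^2\,d\nu.\tag{6}$$

By the Łojasiewicz inequality [4, Corollary 2.6.7], there are $\alpha\in(0,1]$ and $c_0>0$ such that

$$\zeta^*-f^0\le c_0\sum_kg_k^{\alpha/2}\quad\text{on }B.\tag{7}$$

Finally, $T_N$ denotes the Chebyshev polynomial of degree $N$.

### 2.3 Classical results on polynomials and measures

**(F1)** (Markov–Lukács) A polynomial of degree at most $2N$ that is nonnegative on $[-1,1]$ equals $s_0(t)^2+(1-t^2)s_1(t)^2$ with $\deg s_0,\deg s_1\le N$.

**(F2)** (Krivine–Stengle [4, Corollary 4.4.3]) Let $p\in\mathbb P^k$. If $p\ge0$ on $S_k$, then $\sigma p=p^{2l}+\sigma'+\psi g_k$. If $p=0$ on $S_k$, then $p^{2l}+\sigma'=\psi g_k$. In both cases $\sigma,\sigma'\in\mathbb P^k$ are SOS, $\psi\in\mathbb P^k$, and $l$ may be any sufficiently large integer.

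**(F3)** ([10, Lemma 6.4]) Assume Condition (A). Compactly supported probability measures on the spaces $\mathbb R^{\mathcal C_k}$ whose marginals agree on all intersections of blocks are the marginals of one probability measure on $\mathbb R^n$.

**(F4)** (Jackson kernel; see [12]) For each $J\ge1$ there is a kernel $K_J(s,t)=1+2\sum_{i=1}^Jc_{J,i}T_i(s)T_i(t)$ that is nonnegative on $[-1,1]^2$ and satisfies $|1-c_{J,i}|\le\pi^2i^2/J^2$.

**(F5)** (Bernstein; see [20]) If $\deg h\le D$ and $|h|\le1$ on $[-a,a]$, then $|h'(0)|\le D/a$ and $|h(s)|\le e^{D|s|/a}$ for all $s\in\mathbb C$. Complex coefficients are allowed.

## 3 Admissible functionals and their localization

The set $\mathcal M_\omega$ is defined without localizing constraints. We show that the penalty term supplies them, up to an exponentially small correction.

**Lemma 3.1.** *Let $\lambda\ge\lambda_0$, let $\omega$ be large, and let $L$ be admissible. Then $P\le\lambda_0/\lambda$, and $|L(p)|\le2\|p\|$ for all $p\in\sum_k\mathbb P^k_{2\omega-2}$.*

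*Proof.* We have $(u_k-\rho_k-\frac12)^2=(\rho_k-u_k)^2-u_k+\rho_k+\frac14$. Multiply by $x^{2a}$, where $x^a\in\mathbb P^k_{\omega-2}$, and apply $L$. For $j\in\mathcal C_k$ this gives

$$L(x^{2a}x_j^2)\le L(x^{2a}u_k)\le(\rho_k+\tfrac14)L(x^{2a})+P.$$

By induction, $L(x^{2a})\le(1+P)b^{2|a|}$ for $|a|\le\omega-1$. The Cauchy–Schwarz inequality then gives $|L(p)|\le(1+P)\|p\|$ on $\sum_k\mathbb P^k_{2\omega-2}$.

Admissibility now implies $\lambda P\le\zeta^*-L(f^0)\le(2+P)\|f^0\|$. Hence $P\le1$, and then $\lambda P\le3\|f^0\|\le\lambda_0$. □

Fix an integer $d\ge\max\{2n,\deg f^0,\max_k\deg g_k\}$. A linear functional $\ell$ on $\mathbb P^k_{2r+d}$ is called *$(r,d)$-positive* if

$$\ell\big(q^2(1-w)\big)\ge0\quad\text{whenever }q\in\mathbb P^k_r,\ w\in\mathbb P^k_d,\ \|w\|\le\tfrac12 .$$

Such a functional satisfies

$$|\ell(q^2p)|\le2\|p\|\,\ell(q^2)\qquad(q\in\mathbb P^k_r,\ p\in\mathbb P^k_d).\tag{8}$$

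Weighted coefficient norms are used for a related purpose in [23].

**Lemma 3.2.** *There is a constant $c_1\in(0,\frac14]$ with the following property. Let $\lambda,\omega,L$ be as in Lemma 3.1, and put*

$$r=\lfloor c_1\omega\rfloor,\qquad\delta=e^{-c_1\omega},\qquad\tilde L(p)=\frac{L(p)+\delta\int p\,d\nu}{1+\delta}.$$

*(i) For $p\in\sum_k\mathbb P^k_{2\omega-2}$, we have $|\tilde L(p)|\le2\|p\|$ and $|\tilde L(p)-L(p)|\le3\delta\|p\|$.*

*(ii) $\tilde L(q^2(1-w))\ge0$ whenever $q\in\mathbb P^k_{2r}$, $w\in\mathbb P^k_{d+4}$ and $\|w\|\le\frac34$. In particular, the restriction $\tilde L_k$ of $\tilde L$ to $\mathbb P^k_{2r+d}$ is $(r,d)$-positive.*

*Proof.* Assertion (i) follows from Lemma 3.1.

For (ii), let $N=\lfloor\omega/(4d+16)\rfloor$. The univariate polynomial $1-t+t^{2N}$ is nonnegative on $\mathbb R$, hence SOS. Also $\deg(q^2w^{2N})\le3\omega/2\le2\omega-2$. Therefore

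$$L(q^2(1-w))\ge-L(q^2w^{2N})\ge-2(3/4)^{2N}\|q\|^2 .$$

On the other hand, (6) gives $\int q^2(1-w)\,d\nu\ge\frac14A^{-2r-1}\|q\|^2$. It thus suffices that $\delta\ge8A^{2r+1}(3/4)^{2N}$. This holds for large $\omega$ if $c_1$ is small enough. □

The symbols $r,\delta,\tilde L,\tilde L_k$ keep this meaning from now on.

Under Condition (B+), the weights $\theta^k_\tau$ are exponentially large near the spheres. Where they are not large, a sphere constraint is violated by a fixed amount. The next lemma separates these two regions.

**Lemma 3.3.** *Assume Condition (B+). In the setting of Lemma 3.2, there are $(r,d)$-positive functionals $\ell_k,\ell'_k$ such that $\tilde L_k=\ell_k+\ell_k'$ and*

$$\ell_k(g_k)\le e^{-c\omega}\quad(k=1,\dots,m),\qquad\sum_k\ell'_k(1)\le4\gamma^{-2}P+e^{-c\omega}.$$

*Proof.* Take $J=2\lfloor c_2\omega\rfloor$, with $c_2>0$ so small that $J\le r$ and $\delta b^{2J}\le1$.

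Suppose that a polynomial $s$ of degree at most $J$ is nonnegative on $[-R^2,R^2]$. We claim that $p\mapsto\tilde L(s(u_k)p)$ is $(r,d)$-positive. By (F1), $s(u_k)=q_0^2+(1-u_k^2/R^4)q_1^2$ with $q_0,q_1\in\mathbb P^k_r$. Since $\|u_k/R^2\|\le\frac14$, we have

$$\|1-(1-u_k^2/R^4)(1-w)\|\le\tfrac{17}{16}\cdot\tfrac32-1<\tfrac34\qquad\text{if }\|w\|\le\tfrac12 .$$

The claim follows from Lemma 3.2 (ii).

Let $\kappa_1=n_k+\gamma/4$ and $\kappa_2=n_k+\gamma/2$. Let $\chi$ be the Bernstein polynomial of degree $J$, on $[-R^2,R^2]$, of the indicator function of $[(\kappa_1+\kappa_2)/2,R^2]$. Then $0\le\chi\le1$ on $[-R^2,R^2]$. By Hoeffding's inequality, $\chi\le e^{-cJ}$ on $[-R^2,\kappa_1]$ and $1-\chi\le e^{-cJ}$ on $[\kappa_2,R^2]$. Consequently, on $[-R^2,R^2]$,

$$\chi(u)\le e^{-cJ}+(u/\kappa_1)^J,\qquad1-\chi(u)\le e^{-cJ}+4\gamma^{-2}(\rho_k-u)^2.\tag{9}$$

Define $\ell_k(p)=\tilde L(\chi(u_k)p)$ and $\ell'_k=\tilde L_k-\ell_k$. Both are $(r,d)$-positive by the claim. Applying the claim to the inequalities (9), we get

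$$\ell_k(g_k)\le e^{-cJ}\tilde L(g_k)+\kappa_1^{-J}\tilde L(u_k^Jg_k),\qquad\ell'_k(1)\le e^{-cJ}+4\gamma^{-2}\tilde L(g_k).$$

The bound on $\sum_k\ell_k'(1)$ now follows from (5) and Lemma 3.2 (i).

The multinomial coefficients in $u_k^J$ are at most $n_k^J$, so $n_k^J\theta^k_J-u_k^J$ is SOS. By (5), $L(u_k^Jg_k)\le n_k^J$. Hence

$$\tilde L(u_k^Jg_k)\le n_k^J\big(1+3\delta b^{2J}\|g_k\|\big)\le Cn_k^J.$$

Since $n_k<\kappa_1$, the bound on $\ell_k(g_k)$ follows. □

## 4 Convergence with a fixed multiplier

### 4.1 The limit as the relaxation order increases

Let $H_\infty(x)=\lim_\omega H_\omega(x)\in[0,\infty]$. Explicitly, $H_\infty=\sum_k\theta^k_\infty g_k$, with the convention $\infty\cdot0=0$. Here $\theta^k_\infty=\prod_{j\in\mathcal C_k}(1-x_j^2)^{-1}$ on $(-1,1)^{\mathcal C_k}$, and $\theta^k_\infty=\infty$ elsewhere. The compactness argument below follows Lasserre and Netzer [11].

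**Theorem 4.1.** *Assume Conditions (A) and (B), and let $\lambda\ge\lambda_0$. Then*

$$\lim_{\omega\to\infty}\eta_\omega(\lambda)=\inf_{x\in\mathbb R^n}\big(f^0(x)+\lambda H_\infty(x)\big).$$

*Proof.* Point evaluations belong to $\mathcal M_\omega$, which gives "$\le$".

For the converse, choose admissible $L_\omega$ with objective value at most $\eta_\omega(\lambda)+1/\omega$. By Lemma 3.1, a subsequence converges pointwise on $\sum_k\mathbb P^k$ to a functional $L$. On each $\mathbb P^k$, this functional is nonnegative on squares and satisfies $|L(x^a)|\le2b^{|a|}$. By the theorem of Berg and Maserick [2], such a functional is integration against a measure $\mu_k$ on $[-b,b]^{\mathcal C_k}$.

The marginals of the $\mu_k$ on intersections of blocks have equal moments, so they coincide. Let $\mu$ be the measure given by (F3). For every fixed large $\tau$, along the subsequence,

$$\int(f^0+\lambda H_\tau)\,d\mu=\lim L_\omega(f^0+\lambda H_\tau)\le\lim_\omega\eta_\omega(\lambda).$$

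Monotone convergence as $\tau\to\infty$ gives "$\ge$". □

**Remark 4.1.** Suppose that a minimizer $x^*$ lies in $(-1,1)^n$ and $\nabla f^0(x^*)\ne0$. Since $H_\infty=O(|x-x^*|^2)$ near $x^*$, the limit is less than $\zeta^*$ for every finite $\lambda$. This happens when $\sum_jx_j$ is minimized over a sphere with $\rho_1<n$. Hence the threshold $n_k$ in Condition (B+) cannot be replaced by a smaller number in Theorem 4.2 (ii) below.

### 4.2 An error bound for general sparse POPs

We pass from functionals to measures by the polynomial kernel method [12] and then apply (7). This combination was used for dense problems in [21].

**Lemma 4.1.** *For large $r$ there is a linear map $\mathcal J$ that assigns to each $(r,d)$-positive functional $\ell$ on $\mathbb P^k_{2r+d}$ a nonnegative measure on $[-R,R]^{\mathcal C_k}$ of mass $\ell(1)$, with*

$$\Big|\int p\,d(\mathcal J\ell)-\ell(p)\Big|\le Cr^{-2}\|p\|\,\ell(1)\qquad(p\in\mathbb P^k_d).$$

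*The measures $\mathcal J\tilde L_k$ have equal marginals on intersections of blocks.*

*Proof.* Let $J=\lfloor r/n\rfloor$. Define $\mathcal J\ell$ by the density

$$z\mapsto\ell\Big(\prod_{j\in\mathcal C_k}K_J(x_j/R,z_j/R)\Big)$$

with respect to the product arcsine probability measure.

By (F1) and (F4), the product of kernels is a sum of terms $q^2\prod_{j\in\mathcal C'}(1-x_j^2/R^2)$ with $\mathcal C'\subset\mathcal C_k$ and $\deg q\le r$. The last product has the form $1-w$ with $\deg w\le2n$ and $\|w\|\le(1+\frac1{4n})^n-1<\frac12$. So the density is nonnegative.

Integration in $z_j$ replaces the $j$th factor by $1$. This proves the assertions on mass and marginals.

Finally, let $T_a=\prod_jT_{a_j}(x_j/R)$ with $|a|\le d$, and set $c_{J,0}=1$. Orthogonality gives $\int T_a\,d(\mathcal J\ell)=\ell(T_a)\prod_jc_{J,a_j}$. The estimate follows from (F4) and (8), since the $T_a$ form a basis of $\mathbb P^k_d$. □

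**Theorem 4.2.** *Assume Conditions (A) and (B), let $\alpha$ satisfy (7), and let $\omega$ be large.*

*(i) For every $\lambda\ge\lambda_0$, we have $E(\omega,\lambda)\le C(\omega^{-\alpha}+\lambda^{-\alpha/(2-\alpha)})$.*

*(ii) If Condition (B+) holds, then $E(\omega,\lambda)\le C\omega^{-\alpha}$ for every*
$$\lambda\ge\bar\lambda:=\lambda_0+8\gamma^{-2}\max_B|f^0|.$$
*In particular, $\eta_\omega(\bar\lambda)\to\zeta^*$ as $\omega\to\infty$.*

*Proof.* Let $L$ be admissible. For (i), put $\ell_k=\tilde L_k$ and $\ell_k'=0$. For (ii), take $\ell_k,\ell'_k$ from Lemma 3.3. By Lemma 4.1 and (F3), some probability measure $\mu$ on $B$ has the marginals $\mathcal J\tilde L_k=\mathcal J\ell_k+\mathcal J\ell'_k$. By Lemmas 3.2 and 4.1, it satisfies $\int f^0d\mu\le L(f^0)+C\omega^{-2}$.

Put $M=2\max_B|f^0|$. By (7),

$$\zeta^*-f^0\le\sum_k\min\{M,c_0g_k^{\alpha/2}\}\quad\text{on }B.$$

Integrate this against $\mu$. Use the first entry of the minimum for $\mathcal J\ell'_k$ and the second for $\mathcal J\ell_k$, whose mass is at most $1$. Hölder's inequality and Lemma 4.1 give

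$$\zeta^*-L(f^0)\le C\omega^{-2}+M\sum_k\ell'_k(1)+c_0\sum_k\big(\ell_k(g_k)+C\omega^{-2}\big)^{\alpha/2}.\tag{10}$$

(i) Here $\ell_k(g_k)\le P+C\delta$ by (5). Thus (10) yields

$$\zeta^*-L(f^0)-\lambda P\le C\omega^{-\alpha}+mc_0P^{\alpha/2}-\lambda P.$$

Maximize the right side over $P\ge0$ and use (4).

(ii) By Lemma 3.3, the right side of (10) is at most $C\omega^{-\alpha}+4M\gamma^{-2}P$. Since $4M\gamma^{-2}\le\lambda$, the assertion follows from (4). □

The next example shows that these bounds are sharp for $\alpha=\frac13,\frac15,\dots$.

**Example 4.1.** Let $l\ge3$ be odd, and take the blocks $\{y,z_k,v_k\}$ $(k=1,2)$. Minimize $z_1-z_2$ subject to

$$z_k^l-y=0,\qquad\rho-y^2-z_k^2-v_k^2=0\qquad(k=1,2).$$

Then $\zeta^*=0$. Inequality (7) holds with $\alpha=1/l$, because $|z_1-z_2|^l\le2^{l-1}|z_1^l-z_2^l|$.

Suppose that $y_0=-\epsilon$ is feasible in (2). Separating the two blocks in the SOS identity gives a polynomial $h(y)$ of degree at most $D=2\omega$ such that $y^{1/l}-\epsilon\le h(y)\le y^{1/l}$ on a fixed interval $[-a,a]$.

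Put $F(\vartheta)=h(a\sin\vartheta)$. Stechkin's inequality for trigonometric polynomials of degree at most $D$ (see [20]) gives

$$\max|F'|\le\tfrac D2\max_\vartheta|F(\vartheta+\pi/D)-F(\vartheta)|\le\tfrac D2(\epsilon+CD^{-1/l}).$$

On the other hand, $(a\sin\vartheta)^{1/l}\le\epsilon+\vartheta\max|F'|$ for $\vartheta>0$. Taking $\vartheta$ to be a small constant multiple of $1/D$, we obtain $E(\omega,\lambda)\ge c\,\omega^{-1/l}$ for all $\lambda$.

If $\rho<1$, evaluate also at $y=0$, $z_2=-z_1=s$, $v_k^2=\rho-s^2$. This gives $\eta_\omega(\lambda)\le-2s+C\lambda s^{2l}$ for small $s>0$. Hence $E(\omega,\lambda)\ge c\lambda^{-1/(2l-1)}=c\lambda^{-\alpha/(2-\alpha)}$ for $\lambda\ge1$.

### 4.3 Comparison with Lasserre's hierarchy

Assume Condition (C), and define

$$\epsilon_k(\tau)=\inf\{\epsilon\ge0\mid\phi_k+\epsilon\text{ agrees on }S_k\text{ with an element of }\Sigma^k_\tau\}.$$

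This is at most the error of Lasserre's relaxation of order $\tau$ for minimizing $\phi_k$ on $S_k$. For $m=1$, that is the error of Lasserre's relaxation of (1) itself. Theorem 2.1, applied to a single block, shows that $\epsilon_k(\tau)\to0$.

We need to know that certificates of merely exponential size always exist. Bounding certificates by reduction modulo the vanishing ideal is an idea from the study of bit complexity [14].

**Lemma 4.2.** *For each $k$ there are $p_1,\dots,p_s\in\mathbb P^k$ vanishing on $S_k$ such that the following holds for all $D\ge1$ and $q\in\mathbb P^k_D$.*

*(i) If $q=0$ on $S_k$, then $q=\sum_ih_ip_i$ with $h_i\in\mathbb P^k_D$ and $\|h_i\|\le A^D\|q\|$.*

*(ii) Some $\bar q\in\mathbb P^k_D$ agrees with $q$ on $S_k$ and satisfies $\|\bar q\|\le A^D\max_{S_k}|q|$.*

*Proof.* (i) Let $p_i=x^{a_i}-p_i'$ form a Gröbner basis of the vanishing ideal of $S_k$ for a graded monomial order, with leading monomials $x^{a_i}$. Some positive weight vector gives each $x^{a_i}$ a larger weight than every monomial of $p'_i$ [19, Proposition 1.11]. Exponentiating a large multiple of it, we get radii $b_j\ge b$ such that the norm $|q|_*=\sum_a|q_a|\prod_jb_j^{a_j}$ satisfies $|p_i'|_*\le\frac12|x^{a_i}|_*$. On $\mathbb P^k_D$ we have $\|q\|\le|q|_*\le A^D\|q\|$.

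Divide $q$ by the basis in rounds. In each round, move the terms divisible by no $x^{a_i}$ to the remainder. Replace every other monomial $x^a$ by $x^{a-a_i}p_i'$ for a suitable $i$. The norm of the part still to be divided is at least halved in each round, and its degree does not increase. Hence

$$q=\bar q+\sum_ih_ip_i,\qquad|\bar q|_*\le2|q|_*,\qquad|h_i|_*\le2|q|_*,$$

where $\bar q$ is the normal form of $q$. If $q=0$ on $S_k$, then $\bar q=0$. This proves (i).

(ii) The linear map $q\mapsto\bar q$ is bounded for $|\cdot|_*$, so it extends continuously to entire functions on $\mathbb C^{n_k}$. The extension vanishes on every $\sum_iF_ip_i$ with entire $F_i$.

Let $V$ be the Zariski closure of $S_k$ in $\mathbb C^{n_k}$. The $p_i$ generate the ideal of $V$, and therefore also its analytic ideal sheaf [17]. By Cartan's Theorem B [5], every entire function vanishing on $V$ has the form $\sum_iF_ip_i$, and the restriction map $\mathcal O(\mathbb C^{n_k})\to\mathcal O(V)$ is onto. Both spaces are Fréchet spaces under locally uniform convergence [5], so this map is open. It follows that $F\mapsto|\bar F|_*$ induces a continuous seminorm on $\mathcal O(V)$. Thus there is a compact set $Z\subset V$ with

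$$|\bar q|_*\le C\max_Z|q|\quad\text{for all }q.\tag{11}$$

We now use Sadullaev's theorem [16]. It states that if a compact subset $Y$ of an irreducible algebraic variety $W$ is not pluripolar in $W$, then for every compact $Z'\subset W$ there is an $A$ with $\max_{Z'}|q|\le A^{\deg q}\max_Y|q|$ for all polynomials $q$.

Let $W$ be an irreducible component of $V$. It is the Zariski closure of $S_k\cap W$, so the real dimension of $S_k\cap W$ equals $\dim_{\mathbb C}W$. If this dimension is zero, then $W$ is a point of $S_k$. Otherwise $S_k\cap W$ contains a totally real analytic submanifold of maximal dimension in the regular part of $W$, and hence is not pluripolar in $W$. Therefore $\max_Z|q|\le A^D\max_{S_k}|q|$. Together with (11), this proves (ii). □

**Theorem 4.3.** *Assume Conditions (B+) and (C). For large $\omega$ and every $\lambda\ge\lambda_0+8\gamma^{-2}\max_k\|\phi_k\|$,*

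$$E(\omega,\lambda)\le\sum_{k=1}^m\epsilon_k(\lfloor c\omega\rfloor)+e^{-c\omega}.$$

*Proof.* For the polynomials of Lemma 4.2, choose identities $p_i^{2l}+\sigma_i'=\psi_ig_k$ as in (F2), with $l$ a power of $2$. Take $d$ at least as large as the degrees of all $\psi_i$ and $\phi_k$.

Let $L$ be admissible, and take $\ell_k,\ell_k'$ from Lemma 3.3. Since $\ell_k(1)\le1$, repeated use of the Cauchy–Schwarz inequality, followed by (8), gives

$$\ell_k(p_i^2)^l\le\ell_k(p_i^{2l})\le\ell_k(\psi_ig_k)\le2\|\psi_i\|\,\ell_k(g_k).$$

Hence $\ell_k(p_i^2)\le e^{-2c_3\omega}$ for a constant $c_3>0$.

Let $\tau=\lfloor c_4\omega\rfloor$, where $c_4>0$ is small enough that $2\tau\le r$. Suppose that $\phi_k+\epsilon=\sum_jq_j^2$ on $S_k$, with $0\le\epsilon\le1$ and $q_j\in\mathbb P^k_\tau$. We may use at most $\dim\mathbb P^k_\tau$ squares, and each $q_j$ is bounded by $(1+\|\phi_k\|)^{1/2}$ on $S_k$. Parts (ii) and (i) of Lemma 4.2 give

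$$\phi_k+\epsilon=\sum_j\bar q_j^{\,2}+\sum_ih_ip_i,\qquad h_i\in\mathbb P^k_{2\tau},\qquad\|h_i\|\le A^\tau,$$

where $A$ does not depend on $c_4$.

We have $\ell_k(h_i^2)\le\tilde L(h_i^2)\le2A^{2\tau}$. So the Cauchy–Schwarz inequality yields $\ell_k(\phi_k)\ge-\epsilon-CA^\tau e^{-c_3\omega}$. Choose $c_4$ with $c_4\log A\le c_3/2$, and let $\epsilon$ decrease to $\epsilon_k(\tau)$.

By (8), $\ell'_k(\phi_k)\ge-2\|\phi_k\|\ell'_k(1)$. Summing over $k$ and using Lemmas 3.2 and 3.3, we get

$$\zeta^*-L(f^0)\le\sum_k\epsilon_k(\tau)+e^{-c\omega}+8\gamma^{-2}\max_k\|\phi_k\|\,P .$$

The assertion follows from (4) and the monotonicity of $\epsilon_k$. □

**Remark 4.2.** For $m=1$, Theorem 4.3 transfers the known rates of Lasserre's hierarchy to a fixed multiplier. Under Condition (B+), the error is $O(\log^2\omega/\omega^2)$ in general [3, 23], and $O(\omega^{-4})$ under LICQ [3, Theorem 2.19]. It is $O(e^{-c\omega})$ whenever Lasserre's hierarchy converges finitely, for instance under the optimality conditions of Nie [13].

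Without Condition (B+), the conclusion of Theorem 4.3 holds for $\lambda\ge e^\omega$. Indeed, Lemma 3.1 then gives $P\le\lambda_0e^{-\omega}$, and the proof applies with $\ell_k=\tilde L_k$ and $\ell'_k=0$.

## 5 The trade-off between the multiplier and the relaxation order

We now allow arbitrary radii.

### 5.1 An upper bound

We combine a Krivine–Stengle identity with a univariate polynomial that grows rapidly on the negative axis. For exact constraints, Chebyshev polynomials serve this purpose [7, 18, 23]. They become exponentially large, however, and would force an exponential multiplier. The polynomial below grows rapidly near $0$ and then levels off.

**Lemma 5.1.** *Let $N\ge1$, and let $D\ge1$ be odd. There is a polynomial $Q$ of degree at most $2ND$ with $|Q|\le1$ on $[0,1]$, $|Q|\le6^N$ on $[-1,1]$, and*

$$Q(t)^2\ge\tfrac14\exp\big(N\sqrt{D\epsilon}\big)\qquad\text{for }0<\epsilon\le1/D,\ \ -1\le t\le-\epsilon .$$

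*Proof.* The function $U(s)=\sin(D\arcsin s)/(Ds)$ is an even polynomial of degree $D-1$. It satisfies $|U(s)|\le\min\{1,1/(D|s|)\}$ on $[-1,1]$, and $U(s)\ge2/\pi>1/2$ for $|s|\le1/D$. In particular, $D\int_0^1U^2\le2$. Put

$$\varphi(t)=1-D\int_0^tU(s)^2\,ds,\qquad Q=T_N\circ\varphi .$$

The polynomial $\varphi$ is decreasing. It maps $[0,1]$ into $[-1,1]$ and $[-1,0]$ into $[1,3]$. Since $T_N(3)\le6^N$, the upper bounds follow.

For $-1\le t\le-\epsilon$, we have $\varphi(t)\ge1+v$ with $v=D\epsilon/4\le1/4$. Hence $Q(t)\ge\frac12(1+\sqrt{2v})^N\ge\frac12e^{N\sqrt v}$. □

**Theorem 5.1.** *Assume Conditions (B) and (C). There is a constant $K$ such that*

$$E(\omega,\lambda)\le C\,\Xi(\omega,\lambda)\qquad\text{for large }\omega\text{ and all }\lambda\ge\omega^K .$$

*Moreover, $E(\omega,\lambda)\le C\big(\Xi(\omega,\lambda)+\lambda^{-1/(2K)}\big)$ for all large $\omega$ and $\lambda$.*

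*Proof.* Let $M_0=1+4\max_k\|\phi_k\|$. Fix $k$ and put $\phi=\phi_k/M_0$, so that $\|\phi\|\le\frac14$. By (F2),

$$\sigma\phi=\phi^{2l}+\sigma'+\psi g_k.\tag{12}$$

Choose $M\ge1$ with $\|\sigma\|,\|\psi\|\le M/4$. Take $d$ at least as large as the degrees of $\sigma$, $\sigma'$, $\phi^2$, $\psi$ and $\phi^2\psi$. The same $l\ge1$, $M$ and $d$ can be used for all $k$.

Let $L$ be admissible. If a polynomial $h$ of degree at most $2r/d$ is nonnegative on $[-1,1]$, then

$$\tilde L\big(h(\phi)\,p\big)\ge0\qquad\text{for }p\in\{1,\ \sigma,\ \sigma',\ g_k,\ (M+\psi)g_k\}.\tag{13}$$

Indeed, by (F1), $h(\phi)p$ is a sum of terms $q^2(1-w)$ with $\deg q\le r/2+d\le r$. Here $1-w$ is one of $1$, $1-\phi^2$, $1+\psi/M$ and $(1-\phi^2)(1+\psi/M)$. In each case $\|w\|\le\frac{17}{16}\cdot\frac54-1<\frac12$, so Lemma 3.2 applies.

Next we choose the parameters. Put

$$\Theta=\min\{\omega,\log\lambda\},\qquad N=\Big\lfloor\frac{c_1\Theta}{16d}\Big\rfloor,\qquad K=\frac{32d(4l+1)}{c_1}.$$

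Then $36^N\le\min\{\lambda^{1/2},\delta^{-1/2}\}$ and $4Nd\le r$. If $\lambda\ge\omega^K$ and $\omega$ is large, then also $N\ge(4l+1)\log\omega$. Let $D$ be the largest odd integer with $4NDd\le r$, so that $r/(12d)\le ND\le\omega$. Define

$$\epsilon=\frac{(4l+1)^2\log^2\omega}{N^2D}.$$

Then $\omega^{-2}\le\epsilon\le1/D$ and $\epsilon\le C\,\Xi(\omega,\lambda)$.

Take $Q$ from Lemma 5.1 and put $s=(\epsilon/M)Q^2$. On $[-1,-\epsilon]$ we have $Q^2\ge\frac14\omega^{4l+1}\ge M\epsilon^{-2l}$, and hence $t^{2l}s(t)\ge|t|$. It follows that the four polynomials

$$s(t),\qquad t+\epsilon+t^{2l}s(t),\qquad\epsilon/M-t\,s(t),\qquad36^N/M-s(t)$$

are nonnegative on $[-1,1]$. Their degrees are at most $4ND+2l\le2r/d$. By (12) and (13),

$$\begin{aligned}-\tilde L(\phi)-\epsilon&\le\tilde L\big(\phi^{2l}s(\phi)\big)\\&\le\tilde L\big(\phi\,s(\phi)\,\sigma\big)-\tilde L\big(s(\phi)\,\psi g_k\big)\\&\le(\epsilon/M)\tilde L(\sigma)+M\tilde L\big(s(\phi)g_k\big)\\&\le\epsilon+36^N\tilde L(g_k).\end{aligned}$$

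Multiply by $M_0$ and sum over $k$. By (5) and Lemma 3.2 (i),

$$\zeta^*-L(f^0)\le2mM_0\epsilon+M_0\lambda^{1/2}P+C\delta^{1/2}.$$

For large $\omega$ we have $M_0\lambda^{1/2}\le\lambda$ and $\delta^{1/2}\le\epsilon$. The first assertion now follows from (4).

If $\lambda<\omega^K$, apply the first assertion at the order $\omega'=\lfloor\lambda^{1/K}\rfloor\le\omega$. Monotonicity gives $E(\omega,\lambda)\le E(\omega',\lambda)\le C\log\omega'/\omega'\le C\lambda^{-1/(2K)}$. □

Example 4.1 shows that Condition (C) cannot be omitted from this theorem.

### 5.2 A matching lower bound

Fix $\rho\ge\frac12$, and consider the dense POP in the variables $(t,y,z,v)$:

$$\min\big\{t\ \big|\ f^1=\rho-t^2-y^2-z^2-v^2=0,\ \ f^2=z^2-t(y^2+t^4)=0\big\}.\tag{14}$$

The second constraint forces $t\ge0$, and $\zeta^*=0$. This POP is a variant, with slack variables, of Example 2.7 in [3], which gives the lower bound $\log^2\omega/\omega^2$ for unrestricted certificates. The next lemma takes the size of a certificate into account.

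**Lemma 5.2.** *Let $\omega$ be large and $\omega\le\Lambda\le\infty$. Suppose that, for some polynomials $\psi_1,\psi_2$,*

$$\sigma=t+\epsilon_0+\psi_1f^1+\psi_2f^2$$

*is SOS of degree at most $2\omega$, and that $|\psi_2|\le\Lambda$ on the sphere $f^1=0$. Then $\epsilon_0\ge c\,\Xi(\omega,\Lambda)$, where $c$ depends only on $\rho$.*

*Proof.* We may assume that $\epsilon_0\le1$. Then $\sigma\le C$ on $S$, and $\sigma\le C\Lambda$ on the sphere. Put

$$\Theta=\min\{\omega,\log\Lambda\}\ge\log\omega,\qquad\epsilon=c_5\,\Xi(\omega,\Lambda),\qquad\xi=\sqrt\epsilon .$$

The constant $c_5\in(0,\frac14)$ will be chosen below, and the constants $C$ do not depend on it.

*(a) A nearly real point.* Let $x^*=(-\xi^2,0,\mathrm i\xi^5,v^*)$, where $v^*=(\rho-\xi^4+\xi^{10})^{1/2}$ is real. Then $f^1(x^*)=f^2(x^*)=0$. Writing $\sigma=\sum_jq_j^2$ and taking real parts, we get

$$\epsilon_0-\epsilon=\sigma(x^*)\ge-\sum_j\big(\operatorname{Im}q_j(x^*)\big)^2=-\big(\operatorname{Im}q(x^*)\big)^2.\tag{15}$$

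Here $q=\sum_ja_jq_j$ for a suitable real unit vector $(a_j)$, so $q^2\le\sigma$ on $\mathbb R^4$.

Modulo $f^1$, write $q=F_0+vF_1$ with $F_0,F_1\in\mathbb R[t,y,z]$ of degree at most $\omega$. Let $F$ be either of them. Over each point of the cube $[-\frac14,\frac14]^3$ lie two points of the sphere, with opposite values of $v$ and $|v|\ge\frac12$. Hence

$$|F|\le C\Lambda\ \text{ on the cube},\qquad|F|\le C\ \text{ at the points of the cube with }f^2=0.\tag{16}$$

Write the part of $F$ that is odd in $z$ as $zG(t,y,z^2)$, and put $h(s)=sG(s^2,0,s^{10})$. Then $\deg h\le5\omega$ and

$$s^4h(s)=\tfrac12\big(F(s^2,0,s^5)-F(s^2,0,-s^5)\big),\qquad|\operatorname{Im}F(x^*)|=\xi^4|h(\mathrm i\xi)|.\tag{17}$$

*(b) A bound on the real axis.* Let $|s|\le\frac12$ and $|y|\le\frac14$ be real. The points $(s^2,y,\pm s\sqrt{y^2+s^8})$ lie in the cube and satisfy $f^2=0$. Since $\sqrt{y^2+s^8}\ge|y|$, (16) gives

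$$\big|y\,s\,G\big(s^2,y,s^2(y^2+s^8)\big)\big|\le C.$$

The expression inside the absolute value is a polynomial in $y$ of degree at most $\omega$, and its derivative at $y=0$ is $h(s)$. By (F5),

$$|h(s)|\le C\omega\qquad(-\tfrac12\le s\le\tfrac12).\tag{18}$$

*(c) A bound on a circle.* Let $\xi_0=\frac12\sqrt{\Theta/\omega}$. We claim that $|h(s)|\le e^{C\Theta}$ for $|s|=\xi_0$.

If $\Theta=\omega$, this follows from (18) and (F5). Otherwise $\Lambda=e^\Theta$. Applying (F5) in $t$ and then in $z$, we obtain from (16)

$$|F(s^2,0,\pm s^5)|\le C\Lambda\,e^{4\omega(\xi_0^2+\xi_0^5)}\le Ce^{3\Theta}.$$

Since $\xi_0^{-4}\le16\omega^2\le16e^{2\Theta}$, the claim follows from (17).

*(d) Interpolation.* We have $\xi/\xi_0=2\sqrt{c_5}\,(\log\omega)/\Theta<1$. In the upper half-disc of radius $\xi_0$, the harmonic measure of the arc at the point $\mathrm i\xi$ is $\varpi=\frac4\pi\arctan(\xi/\xi_0)\le2\xi/\xi_0$. The two-constants theorem [15], with the bounds from (b) and (c), gives

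$$|h(\mathrm i\xi)|\le(C\omega)^{1-\varpi}e^{C\Theta\varpi}\le C\omega^{1+C\sqrt{c_5}}.$$

Choose $c_5$ so that the exponent is at most $5/4$. Applying (17) to both $F_0$ and $F_1$, we get $(\operatorname{Im}q(x^*))^2\le C\epsilon^4\omega^{5/2}$. Since $\epsilon\le\log\omega/\omega$, this is at most $\epsilon/2$ for large $\omega$. Now (15) gives $\epsilon_0\ge\epsilon/2$. □

**Theorem 5.2.** *Consider POP (14), and let $\omega$ be large.*

*(i) If $\rho=\frac12$, then $E(\omega,\lambda)\ge c\,\Xi(\omega,\lambda)$ for all $\lambda\ge\omega$. Hence $E(\omega,\lambda)$ has exact order $\Xi(\omega,\lambda)$, uniformly for $\lambda\ge\omega^K$.*

*(ii) If $\rho>4$, then $E(\omega,\lambda)$ has exact order $\log^2\omega/\omega^2$ for every sufficiently large fixed $\lambda$.*

*Proof.* A feasible $y_0$ in (2) gives an identity as in Lemma 5.2, with $\epsilon_0=-y_0$ and $\psi_2=\lambda\,\theta^1_{\omega-5}f^2$.

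(i) On the sphere we have $\theta^1_{\omega-5}\le\sum_{j\ge0}\rho^j=2$ and $|f^2|\le z^2+y^2+t^2\le\frac12$. Thus Lemma 5.2 applies with $\Lambda=\lambda$. The upper bound is Theorem 5.1.

(ii) Lemma 5.2 with $\Lambda=\infty$ gives the lower bound. Theorem 5.1, at order $\tau$ and multiplier $e^\tau$, gives $\epsilon_1(\tau)\le C\log^2\tau/\tau^2$. The upper bound then follows from Theorem 4.3. □

## 6 Concluding remarks

The radii in Condition (B) play no role in Theorem 2.1, but they determine how large the multiplier must be. For POP (14) with $\rho=\frac12$, no fixed multiplier gives convergence (Remark 4.1). A multiplier of polynomial growth gives at best the rate $\log\omega/\omega$, and the rate $\log^2\omega/\omega^2$ requires an exponential one. With $\rho>4$, a fixed multiplier attains this last rate.

Enlarging the radii should not be read as a cure for ill-conditioning, since the weights $\theta^k_\tau$ are then exponentially large on the spheres. Lemma 5.2 does not depend on the form of the weights. It shows that, for (14), every certificate of order $\omega$ and accuracy $O(\log^2\omega/\omega^2)$ has a multiplier polynomial that is exponentially large somewhere on the sphere.

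The multiplier $\bar\lambda$ of Theorem 4.2 is explicit, but we have not estimated the constants in the error bounds. The exponent $K$ comes from a Positivstellensatz identity, and we do not know its best value. We also do not know whether, without Condition (C), a fixed multiplier matches the sparse form of Lasserre's hierarchy for each individual POP.
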